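\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\top}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\bj}{\mathbf j}
\newcommand{\be}{\mathbf e}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Minimax Dynamic Partial Sufficient Dimension Reduction}
\author{Claude}
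\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic partial dimension reduction replaces a predictor $X$ by its projection
onto a subspace that varies with a continuous covariate $W\in\R^q$. For $q=1$,
the existing theory estimates this subspace at the rate $n^{-2/5}$, assuming that
the density of $W$ and all conditional moments are twice differentiable. These
functions may be much rougher than the subspace. In this paper we give separate
H\"older exponents $\alpha$, $\beta$ and $\gamma$ to the design, the sliced
moments and the subspace. For every $q$ and all $0<\beta\le\min(\alpha,\gamma)$,
we prove that the pointwise minimax rate is
$n^{-\gamma/(2\gamma+q)}\vee n^{-2/\{2+q/\gamma+q/(\alpha+\beta)\}}$.
In particular, for $q=1$ and $\gamma=2$ the rate $n^{-2/5}$ is attainable if and
only if $\alpha+\beta\ge2/5$. Above the threshold we obtain asymptotic normality,
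with a bias that depends only on the subspace, and adaptation to unknown
smoothness within a logarithmic factor. Below it, adaptation costs a power of
$n$. The results cover sliced inverse regression, sliced average variance
estimation and directional regression.
\end{abstract}

\section{Introduction}

A regression of a response $Y$ on a predictor $X\in\R^p$ often depends on $X$
through only a few linear combinations. Sufficient dimension reduction
\citep{Li1991,Cook1998} estimates their span, the central subspace (CS), without
a model for the link. Three standard methods are sliced inverse regression
\citep[SIR;][]{Li1991}, sliced average variance estimation
\citep[SAVE;][]{Cook1991} and directional regression \citep[DR;][]{LiW2007}.

Partial dimension reduction keeps a second predictor $W\in\R^q$ out of the
reduction. It was introduced by \citet{Chiaromonte2002} for categorical $W$ and
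extended to continuous $W$ by \citet{Feng2013}. \citet{LTWY} let the reduction
itself depend on $W$. Their dynamic partial CS, written $\cS(w)$ here, is the
smallest subspace whose orthogonal projection $P(w)$ satisfies
\begin{equation}
Y\perp\!\!\!\perp X\mid\{P(w)X,\ W=w\}.
\end{equation}
They substitute Nadaraya--Watson estimators into the kernel matrices of SIR, SAVE
and DR. Their main results, Theorems 1--3, state asymptotic normality at the rate
$(nh)^{-1/2}\asymp n^{-2/5}$ for scalar $W$. The density of $W$ and the
conditional moments must have two continuous derivatives, and these derivatives
enter the bias. The work was published as \citet{LTWY2023}, and \citet{Gan2020}
studied kernel estimators of the analogous subspace for the conditional mean. We
know of no lower bound for this problem, and of no rate that uses the smoothness
of the subspace apart from that of the moments.

The two kinds of smoothness can be very different. The mean of $X$, its covariance
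and the link may all change irregularly with $w$ while $\cS(w)$ hardly moves.
Suppose that the density of $W$ and the first two conditional moments of $X$ are
$\alpha$-smooth, the sliced moments are $\beta$-smooth, and $P(w)$ is
$\gamma$-smooth. Put
\begin{equation}\label{rate}
s=\alpha+\beta,\qquad s_*=\frac{q\gamma}{2\gamma+q},\qquad
r_n(\alpha,\beta,\gamma)=n^{-\gamma/(2\gamma+q)}\vee n^{-2/(2+q/\gamma+q/s)} .
\end{equation}
The first term attains the maximum exactly when $s\ge s_*$.

We make three contributions. First, for $s>s_*$ we construct an asymptotically
normal estimator with rate $n^{-\gamma/(2\gamma+q)}$, whose bias is a functional
of the subspace alone. For this result the density of $W$ need only be continuous
at the point of interest. Second, we prove that $r_n$ is the minimax rate on both
sides of the threshold, with no logarithmic gap. Thus, for $q=1$ and $\gamma=2$,
the two derivatives assumed of the moments by \citet{LTWY} can be replaced by a
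common H\"older exponent $1/5$ with no loss in rate, and by no smaller exponent.
Under their own smoothness conditions the rate improves whenever $\gamma>2$.
Third, we show that the same threshold decides whether adaptation to unknown
smoothness is possible up to logarithms.

The closest results outside dimension reduction concern conditional treatment
effects. The exponent in \eqref{rate} was found for that problem by
\citet{Kennedy2024}. \citet{Hou2026} established it under uniform design, and
\citet{Liu2026} treated global losses. There the smooth target solves an equation
that is quadratic in conditional means, and the upper bounds for this exponent
assume a sufficiently accurate estimate of the design density. In our problem the
regression coefficients involve the inverse of a rough covariance matrix and are
themselves rough. Only their span is smooth, so those theorems do not apply.

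Several of our tools are borrowed. The estimator of Section \ref{sec:clt} uses
undersmoothed double cross-fitting \citep{Newey2018,Kennedy2023}. That of Section
\ref{sec:minimax} builds on the multiresolution and truncated $U$-statistics of
\citet{KP1996} and \citet{Robins2008}. The lower bound uses correlated
perturbations of two nuisance functions, as in \citet{Robins2009} and
\citet{Kennedy2024}, with the moment matching and random graph argument of
\citet{Shen2020}.

Section 2 develops the estimators and states the limit law and the minimax rate.
Section 3 treats the structural dimension, and Section 4 the choice of bandwidth.
Section 5 describes what remains open. The regularity conditions and all proofs
are in the Appendix.

\section{The Principle of Smoothing the Subspace}

We observe independent copies $(Y_i,X_i,W_i)$, $i=1,\ldots,n$, of $(Y,X,W)$. Choose
the origin and scale of $W$ so that the point of interest is $w=0$ and all
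assumptions are made on $\cT=[-1/2,1/2]^q$. Let $f$ be the density of $W$, and let
$m(w)$ and $\Sigma_w$ be the conditional mean and covariance of $X$. On $\cT$ the
dimension of $\cS(w)$ is a constant $d$ with $1\le d<p$, which we treat as known
until Section 3. Write $P_0=P(0)$ and $Q_0=I-P_0$. For a matrix $Z$, let $\|Z\|$ be
its operator norm, $Z^+$ its Moore--Penrose inverse, and $\pi(Z)$ the orthogonal
projection onto its $d$ leading left singular vectors.

\subsection{An Estimating Equation for SIR, SAVE and DR}

Fix a partition of the range of $Y$ into $H>d$ slices, and let $\one_l$ indicate
that $Y$ is in slice $l$. The usual assumptions of inverse regression are that,
given $W=w$,
\begin{description}
\item[(A1)] $\E\{X\mid P(w)X\}$ is an affine function of $P(w)X$;
\item[(A2)] $\Cov\{X\mid P(w)X\}$ is nonrandom.
\end{description}
Let $\wt X=(1,X\trans)\trans$ and $L_0=(0,I_p)$. In the \emph{first-order case} we
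assume (A1) and set
\[
A=\wt X\wt X\trans,\qquad U=\wt X(\one_1,\ldots,\one_H),\qquad L=L_0 .
\]
In the \emph{second-order case} we assume (A1) and (A2) and set
\[
A=\begin{pmatrix}\wt X\wt X\trans&0\\0&I_{p+1}\end{pmatrix},\qquad
U=\left(\one_l\begin{pmatrix}\wt X\wt X\trans\\-I_{p+1}\end{pmatrix}\right)_{l=1}^H,
\qquad L=(L_0,L_0),
\]
with the $H$ blocks of $U$ placed side by side. In both cases define
\[
\Gamma(w)=\E(A\mid W=w),\quad N(w)=\E(U\mid W=w),\quad F=\Gamma^{-1}N,\quad G=LF .
\]

\begin{prop}\label{p:span}
Let $M_{\rm SIR}$, $M_{\rm SAVE}$ and $M_{\rm DR}$ be the sliced kernel matrices
given $W=w$. In the first-order case $G(w)$ has the same column space as
$\Sigma_w^{-1}M_{\rm SIR}$. In the second-order case it has the same column space
as $\Sigma_w^{-1}M_{\rm SAVE}$ and $\Sigma_w^{-1}M_{\rm DR}$. In both cases this
space is contained in $\cS(w)$.
\end{prop}

Everything below holds in both cases. We assume, as is customary, that the column
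space is all of $\cS(w)$. The H\"older exponents of $\Gamma$, $N$ and $P$ are
$\alpha$, $\beta$ and $\gamma$, with $0<\beta\le\min(\alpha,\gamma)$ throughout. In
the second-order case $\alpha\ge\beta$ is no restriction, since $\Gamma$ is
obtained by summing sliced moments. Nor is $\gamma\ge\beta$, since $P=\pi(G)$.

The function $G$ is only $\beta$-smooth. However, it satisfies a linear equation
whose coefficient is as smooth as $P$.

\begin{prop}\label{p:oblique}
Let $\wt P$ be an orthogonal projection with $\|\wt P-P(w)\|\le1/2$, and put
\begin{equation}\label{O}
\Omega(w)=P(w)\wt P\,[I+\wt P\{P(w)-\wt P\}\wt P]^{-1}.
\end{equation}
Then $\Omega(w)$ has column space $\cS(w)$, and $\Omega(w)\wt P=\Omega(w)$,
$\wt P\Omega(w)=\wt P$ and $\Omega(w)G(w)=G(w)$.
\end{prop}

We shall fit a local polynomial to $\Omega$ using the last identity. Fix
$c_0\in(0,1)$, integers $\ell$ and $M$, and a bandwidth $h=h_n$ such that
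\begin{equation}\label{tuning}
\ell\ge\max(\alpha,\gamma,q),\qquad M\ge\frac5{c_0(\beta\wedge1)},\qquad
n^{c_0-1/q}\le h\le n^{-c_0}.
\end{equation}
Write $n_h=nh^q$ and $T_i=W_i/h$. Set aside a pilot fold of
$n_0=\lfloor n/\log n\rfloor$ observations. Let $\wt\Gamma$ and $\wt N$ be the
averages of $A_i$ and $U_i$ over the pilot observations with $T_i\in\cT$, and let
$\wt f$ be the number of these observations divided by $n_0h^q$. Put
\[
\wt G=L\wt\Gamma^{-1}\wt N,\qquad \wt P=\pi(\wt G),\qquad R=(\wt P\wt G)^+ .
\]

Let $\rho_1=1,\rho_2,\ldots$ be an $L^2(\cT)$-orthonormal basis of the polynomials
of degree at most $\ell$. Suppose that, for some probability measure $\nu$ on
$\cT$, we have estimators $\wh\Theta(k)$, linear in $k$, of
\[
\Theta(k)=\int k(t)G(ht)\,d\nu(t)
\]
for polynomials $k$ of degree at most $2\ell$. Solve the linear system
\begin{equation}\label{system}
\sum_a\wh\Omega_a\bigl\{\wt P\,\wh\Theta(\rho_a\rho_b)R+\one(a=b)(I-\wt P)\bigr\}
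=\wh\Theta(\rho_b)R\qquad\text{for all }b
\end{equation}
for the $p\times p$ matrices $\wh\Omega_a$, and estimate $P_0$ by
\begin{equation}\label{Phat}
\wh P=\pi\Bigl(\sum_a\rho_a(0)\wh\Omega_a\Bigr).
\end{equation}
We set $\wh P=0$ if any step is not uniquely defined. It remains to choose
$\wh\Theta$.

\subsection{Asymptotic Normality}\label{sec:clt}

Set aside $2M+1$ auxiliary folds of size $n_0$, and call the remaining
observations the main fold. Divide $h\cT$ into equal cubes, called cells, of side
$\delta\asymp(\log^3n/n)^{1/q}$. Within each cell fit polynomials of degree $\ell$
by least squares. Regressing $A$ on $W$ in auxiliary fold $v\le2M$ gives
$\wh\Gamma_v(w)$, and regressing $U$ on $W$ in the last auxiliary fold gives
$\wh N(w)$. With $\wh\Delta_v=I-\wt\Gamma^{-1}\wh\Gamma_v$, estimate $\Gamma^{-1}$
and $F$ by
\[
\wh S=\sum_{m=0}^M\wh\Delta_1\cdots\wh\Delta_m\wt\Gamma^{-1},\qquad
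\wh F=\sum_{m=0}^M\wh\Delta_{M+1}\cdots\wh\Delta_{M+m}\wt\Gamma^{-1}\wh N .
\]
Let $\nu$ be the empirical distribution of the $n_1$ points $T_i\in\cT$ of the main
fold. Summing over these points, put
\begin{equation}\label{est1}
\wh\Theta(k)=\frac1{n_1}\sum_ik(T_i)\,L\bigl[\wh F(W_i)+\wh S(W_i)\{U_i-A_i\wh F(W_i)\}\bigr].
\end{equation}
Denote the resulting estimator \eqref{Phat} by $\wh P_1$.

Let $K(t)=\sum_a\rho_a(0)\rho_a(t)$ be the equivalent kernel, and let
$\omega_0=\int_\cT K^2$. Let $\Omega_0(w)$ be \eqref{O} with $P_0$ in place of
$\wt P$, and put $\Phi=\Omega_0-P_0$. Finally, let
\[
\psi=L\Gamma(W)^{-1}\{U-AF(W)\},\qquad V(w)=\Cov(\vc\,\psi\mid W=w).
\]

\begin{theo}\label{t:clt}
Assume (C1)--(C6) and (C8) of the Appendix. If $\alpha+\beta>s_*$, \eqref{tuning}
holds and $nh^{2\gamma+q}=O(1)$, then
\[
\sqrt{nh^q}\,\bigl(\wh P_1-P_0-B_h-B_h\trans\bigr)\xrightarrow{d}
Q_0\Psi G(0)^++\{Q_0\Psi G(0)^+\}\trans ,
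\]
where $\vc\,\Psi$ is centred normal with covariance $f^{-1}(0)\,\omega_0V(0)$, and
\[
B_h=\int_\cT K(t)\Phi(ht)\,dt=O(h^\gamma).
\]
\end{theo}

\begin{remark}
The choice $h\asymp n^{-1/(2\gamma+q)}$ gives the rate $n^{-\gamma/(2\gamma+q)}$.
The bias $B_h$ involves none of $f$, $m$, $\Sigma_w$ and the link, and it vanishes
if the subspace is locally constant. The nonzero singular values need not be
distinct. The assumptions of \citet{LTWY}, with a positive $\delta$ in their moment
condition, give $\alpha=\beta=\gamma=2$ near any interior point where $d(w)$ is
locally constant. For $q=1$ and $\gamma=2$, Theorem \ref{t:clt} needs only
$\alpha+\beta>2/5$.
\end{remark}

\subsection{The Minimax Rate}\label{sec:minimax}

Below the threshold, the moments must be resolved on cubes so small that most of
them contain no observation. We therefore expand $\Gamma^{-1}N$ in a power series,
split every factor into resolution levels, and estimate selected products without
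bias.

Let $\Pi_j$ be the orthogonal projection in $L^2(\cT)$ onto the functions that are
polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. Put
$j_*=\lfloor q^{-1}\log_2n_h\rfloor$ and choose an integer $J\ge j_*$. Let
$D_j(t,t')$ be the kernel of $\Pi_{j_*}$ if $j=j_*$, and of $\Pi_j-\Pi_{j-1}$ if
$j>j_*$, with $D_j(t,t')=0$ for $t'\notin\cT$. For $i$ outside the pilot fold
define
\begin{align*}
\xi_{i,j}(t)&=\one(j=j_*)I-h^{-q}D_j(t,T_i)(\wt f\,\wt\Gamma)^{-1}A_i,\\
\zeta_{i,j}(t)&=h^{-q}D_j(t,T_i)(\wt f\,\wt\Gamma)^{-1}U_i .
\end{align*}
For $\bj=(j_0,\ldots,j_m)$, let $j_{(0)}\ge\cdots\ge j_{(m)}$ be its ordered
entries, and put
\[
\sigma(\bj)=\sum_{v\ge2}j_{(v)}\one(j_{(v)}>j_*),\qquad
\mathcal J_m=\bigl\{\bj\in\{j_*,\ldots,J\}^{m+1}:2j_{(0)}+\sigma(\bj)\le2J\bigr\}.
\]
Take $\nu$ to be Lebesgue measure on $\cT$ and set
\begin{equation}\label{est2}
\wh\Theta(k)=L\sum_{m=0}^M\ \sum_{\bj\in\mathcal J_m}\mathbb U
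\int_\cT k(t)\,\xi_{i_1,j_1}(t)\cdots\xi_{i_m,j_m}(t)\,\zeta_{i_0,j_0}(t)\,dt ,
\end{equation}
where $\mathbb U$ averages over all tuples $(i_0,\ldots,i_m)$ of distinct indices
outside the pilot fold. Denote the resulting estimator \eqref{Phat} by $\wh P_2$.

Let $\cP(\alpha,\beta,\gamma)$ be the class of laws satisfying (C1)--(C7) and (A1),
and also (A2) in the second-order case.

\begin{theo}\label{t:upper}
Suppose that \eqref{tuning} holds and $2^{qJ}\le n_h^{2-c_0}$. Then, for large $n$,
\begin{equation}\label{risk}
\sup_{\cP(\alpha,\beta,\gamma)}\E\|\wh P_2-P_0\|\le
C\Bigl\{h^\gamma+(h2^{-J})^{\alpha+\beta}+\frac{2^{qJ/2}}{nh^q}\Bigr\}.
\end{equation}
The choices $h=r_n^{1/\gamma}$ and $J=\lfloor q^{-1}\log_2(n_h^2r_n^2)\rfloor$ are
admissible if $c_0$ is small, and they make the right side at most
$Cr_n(\alpha,\beta,\gamma)$.
\end{theo}

No estimator, whether based on inverse regression or not, has a better rate.

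\begin{theo}\label{t:lower}
If the constant $C_0$ in (C1)--(C7) is large enough, there is $c>0$ such that, for
large $n$,
\[
\inf_{\wh P}\ \sup_{\cP(\alpha,\beta,\gamma)}\E\|\wh P-P_0\|\ge c\,r_n(\alpha,\beta,\gamma).
\]
This remains true if $W$ is known to be uniform on $\cT$ and $X$ is known to be
normal given $W$.
\end{theo}

\section{Determination of Dimensionality}

The pilot fold is enough to find $d$. Let $\wh d$ be the number of singular values
of $\wt G$ that exceed $1/\log n$.

\begin{prop}\label{p:dim}
Under (C1)--(C6) and \eqref{tuning}, $\pr(\wh d\ne d)\le C(nh^q)^{-1/2}$. Theorems
\ref{t:clt} and \ref{t:upper} remain valid when $\wh d$ is used in place of $d$.
\end{prop}

\section{The Bandwidth Selection}

When $s\ge s_*$ we may take $J=j_*$, and only $h$ has to be chosen. We combine the
method of \citet{Lepski1991} with the metric median of \citet{Hsu2016}. Split the
sample into $\lceil8\log n\rceil$ groups of equal size $n_*\asymp n/\log n$. Let
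$\mathcal H$ be the set of integer powers of $2$ in $[n_*^{c_0-1/q},n_*^{-c_0}]$.
For $h\in\mathcal H$, compute $\wh P_2$ with $J=j_*$ from each group. Let
$\check P_h$ be the one of these estimates that is the centre of the smallest ball
containing more than half of them. With $u(h)=(nh^q)^{-1/2}\log n$, select
\[
\wh h=\max\bigl\{h\in\mathcal H:\|\check P_h-\check P_{h'}\|\le2u(h')
\text{ for all }h'\in\mathcal H,\ h'\le h\bigr\}.
\]

\begin{theo}\label{t:adapt}
(a) Suppose that $\alpha+\beta\ge s_*$, that $\ell$ and $M$ satisfy \eqref{tuning},
and that $c_0<1/(2\gamma+q)<1/q-c_0$. Then, for large $n$,
\[
\sup_{\cP(\alpha,\beta,\gamma)}\E\|\check P_{\wh h}-P_0\|\le Cn^{-\gamma/(2\gamma+q)}\log n .
\]
(b) Suppose that $\alpha+\beta<s_*$, that $\gamma'>\gamma$, and that $C_0$ is large
enough. Then, for large $n$,
\[
\inf_{\wh P}\ \sup_{\cP(\alpha,\beta,\gamma')\,\cup\,\cP(\gamma,\beta,\gamma)}
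\E\|\wh P-P_0\|\ge c\,r_n(\alpha,\beta,\gamma).
\]
The right side exceeds the minimax risk over each of the two classes by a positive
power of $n$.
\end{theo}

In part (a), one choice of $(c_0,\ell,M)$ serves any compact set of exponents with
$s\ge s_*$. To illustrate part (b), take $q=1$, $\alpha=\beta=1/8$, $\gamma=2$ and
$\gamma'=4$. The two classes have minimax rates $n^{-8/25}$ and $n^{-2/5}$, yet
every estimator has maximal risk at least $cn^{-4/13}$ on one of them.

\section{Discussions}

The smoothness of the subspace alone sets the rate of dynamic partial dimension
reduction when $\alpha+\beta\ge s_*$. Below this level the conditional moments
limit both the rate and the possibility of adaptation.

The dimensions $p$, $q$ and $H$ are fixed in this paper, and points at which $d(w)$
jumps are not covered, since $P(w)$ is discontinuous there. We do not claim that
the logarithm in Theorem \ref{t:adapt}(a) is sharp, and we have not studied
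finite-sample performance. Theorem \ref{t:upper} assumes that $f$ is as smooth as
$m$ and $\Sigma_w$. \citet{Aronow2026} and \citet{Hou2026} show that an arbitrarily
rough design slows estimation in related problems. The rate for $\cS(w)$ under such
designs, below the threshold, remains open.

\section{Appendix}

\subsection{Regularity conditions}

For $a>0$, let $\|g\|_a$ be the H\"older norm on $\cT$. It is the sum of the
suprema of the derivatives of order at most $\lceil a\rceil-1$ and the H\"older
seminorms, with exponent $a-\lceil a\rceil+1$, of the derivatives of that order.
The following are required for all $w\in\cT$, with a fixed constant $C_0$.
\begin{description}
\item[(C1)] (The density) $C_0^{-1}\le f(w)\le C_0$.
\item[(C2)] (The moments) $\E(\|X\|^4\mid W=w)\le C_0$ and $\Sigma_w\succeq C_0^{-1}I$.
\item[(C3)] (Smoothness of the design moments) $\|\Gamma\|_\alpha\le C_0$.
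\item[(C4)] (Smoothness of the sliced moments) $\|N\|_\beta\le C_0$.
\item[(C5)] (Coverage) The column space of $G(w)$ is $\cS(w)$ and has dimension
$d$, and the $d$th singular value of $G(w)$ is at least $C_0^{-1}$.
\item[(C6)] (Smoothness of the subspace) $\|P\|_\gamma\le C_0$.
\item[(C7)] (Smoothness of the density) $\|f\|_\alpha\le C_0$.
\item[(C8)] (For the limit law) The functions $f$ and $V$ are continuous at $0$,
and $\sup_{w\in\cT}\E(\|X\|^{4+\kappa}\mid W=w)<\infty$ for some $\kappa>0$.
\end{description}
Theorem \ref{t:clt} does not use (C7), and no other result uses (C8). The constants
$c$ and $C$, and those implicit in $O(\cdot)$, depend only on $p,q,H,C_0$, the
smoothness exponents and the fixed tuning constants. We take $n$ large throughout.
The variance of a random matrix means the sum of the variances of its entries.

\subsection{The proofs of the main results}

\pf{Proposition \ref{p:span}}
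We condition on $W=w$ and ignore slices of probability zero. Put
\[
p_l=\E\one_l,\quad \mathbf c_l=\E\{(X-m)\one_l\},\quad
\mathbf C_l=\E[\{(X-m)(X-m)\trans-\Sigma\}\one_l].
\]
Block inversion gives $L_0\{\E(\wt X\wt X\trans)\}^{-1}\wt X=\Sigma^{-1}(X-m)$.
Hence block $l$ of $G$ is $\Sigma^{-1}\mathbf c_l$ in the first-order case, and
$\Sigma^{-1}(\mathbf c_l,\ \mathbf C_l+\mathbf c_lm\trans)$ in the second-order
case. Since $M_{\rm SIR}=\sum_l\mathbf c_l\mathbf c_l\trans/p_l$, the first claim
follows.

By definition, $M_{\rm SAVE}=\sum_lp_l\mathbf E_l^2$ and
$M_{\rm DR}=\sum_{l,k}p_lp_k\mathbf E_{lk}^2$, where
\[
\mathbf E_l=\frac{\mathbf c_l\mathbf c_l\trans}{p_l^2}-\frac{\mathbf C_l}{p_l},\qquad
\mathbf E_{lk}=\frac{\mathbf c_l\mathbf c_k\trans+\mathbf c_k\mathbf c_l\trans}{p_lp_k}
-\frac{\mathbf C_l}{p_l}-\frac{\mathbf C_k}{p_k}.
\]
The column space of a positive combination of squares of symmetric matrices is the
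sum of their column spaces. We have $\sum_lp_l\mathbf E_l=M_{\rm SIR}$ and
$\mathbf E_{ll}=2\mathbf E_l$. So the column spaces of $M_{\rm SAVE}$ and
$M_{\rm DR}$ both equal the span of all $\mathbf c_l$ and all columns of the
$\mathbf C_l$, which proves the second claim. The inclusion in the central subspace
is the classical property of SIR under (A1), and of SAVE and DR under (A1) and (A2)
\citep{Li1991,Cook1998,LiW2007}, applied to the conditional law.
\eop

\pf{Proposition \ref{p:oblique}}
The matrix $Z=I+\wt P(P-\wt P)\wt P$ is invertible, commutes with $\wt P$, and
satisfies $\wt PZ=\wt PP\wt P$. Thus $\Omega\wt P=\Omega$ and $\wt P\Omega=\wt P$.
The columns of $\Omega$ lie in $\cS(w)$. If $x\in\cS(w)$, then $y=\Omega x-x$
satisfies $Py=y$ and $\wt Py=0$. This forces $y=0$, because $\|P-\wt P\|<1$. So
$\Omega$ is the identity on $\cS(w)$, which gives the remaining claims.
\eop

The next two lemmas serve both estimators. Put
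$\eps=h^{\beta\wedge1}+n_h^{-1/5}$. By \eqref{tuning}, $\eps^{M}=O(1/n)$.

\begin{lemm}\label{l:pilot}
Assume (C1)--(C6) and \eqref{tuning}. There is an event $\cE$, determined by the
pilot fold, with $\pr(\cE^c)\le Cn_h^{-1/2}$, on which for all $w\in h\cT$
\[
\|\wt\Gamma-\Gamma(w)\|+\|\wt G-G(w)\|+\|\wt P-P(w)\|+\|R-G(0)^+\|\le C\eps .
\]
Under (C7) we also have $|\wt f-f(w)|\le C\eps$ on $\cE$.
\end{lemm}

\pf{Lemma \ref{l:pilot}}
Each of $\wt f$, $\wt f\,\wt\Gamma$ and $\wt f\wt N$ is an average of independent
terms and has variance at most $C(\log n)/n_h$. Let $\cE$ be the event that all
three are within $n_h^{-1/5}$ of their means. Chebyshev's inequality and
$n_h\ge n^{qc_0}$ give $\pr(\cE^c)\le Cn_h^{-3/5}\log n\le Cn_h^{-1/2}$.

The mean of $\wt f$ is the average of $f$ over $h\cT$. The ratios of the other two
means to it are weighted averages of $\Gamma$ and $N$ over $h\cT$, where these
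functions oscillate by $O(h^{\beta\wedge1})$. By (C2), $\Gamma\succeq cI$. This
gives the bounds for $\wt f$, $\wt\Gamma$ and $\wt G$. By (C5), $\pi$ is Lipschitz
near $G(w)$, which gives the bound for $\wt P$. Finally, $\wt P\wt G$ and $G(0)$
both have rank $d$, differ by $O(\eps)$, and have $d$th singular values bounded
below. So their Moore--Penrose inverses differ by $O(\eps)$.
\eop

For a $\gamma$-smooth function $g$, let $g^\circ(t)$ be the Taylor polynomial of
degree $\lceil\gamma\rceil-1$ of $t\mapsto g(ht)$ at $0$. Define
\[
e=\max_{a,b}\|(\wh\Theta-\Theta)(\rho_a\rho_b)\|,\qquad
\eta=\max_{a,b}\Bigl|\int\rho_a\rho_b\,d\nu-\one(a=b)\Bigr|,\qquad
\iota=\eps+\eta+e .
\]

\begin{lemm}\label{l:expand}
Under the assumptions of Lemma \ref{l:pilot} there is $c>0$ such that, on
$\cE\cap\{\iota\le c\}$,
\[
\|\wh P-P_0-Z-Z\trans\|\le C\iota\,(h^\gamma+e),
\]
where
\[
Z=\int K(t)\{\Phi(ht)-\Phi^\circ(t)\}\,d\nu(t)+Q_0(\wh\Theta-\Theta)(K)\,G(0)^+ .
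\]
In particular, $\|\wh P-P_0\|\le C(h^\gamma+e)$ on this event.
\end{lemm}

\pf{Lemma \ref{l:expand}}
The right side of \eqref{O} is a smooth function of the pair $\{\wt P,P(w)\}$. On a
fixed cube about $0$ where $\|P(w)-P_0\|\le1/4$, the $\gamma$-H\"older norms of
$\Omega$ and $\Omega-\Omega_0$ are therefore $O(1)$ and $O(\eps)$. Uniformly in
$t\in\cT$,
\begin{equation}\label{taylor}
\Omega(ht)-\Omega^\circ(t)=\Phi(ht)-\Phi^\circ(t)+O(\eps h^\gamma)=O(h^\gamma),
\qquad\Omega^\circ(t)=P_0+O(\eps).
\end{equation}
Write $\Omega^\circ=\sum_a\Omega_a^\circ\rho_a$. Then
$\Omega_a^\circ=\one(a=1)P_0+O(\eps)$, and $\Omega_a^\circ\wt P=\Omega_a^\circ$ by
Proposition \ref{p:oblique}.

Let $\wh D_{ab}$ be the matrix in braces in \eqref{system}. Lemma \ref{l:pilot}
gives $G(ht)R=P_0+O(\eps)$, so $\wh D_{ab}=\one(a=b)I+O(\iota)$. The system thus has
a unique solution. Using $G=\Omega G$, we obtain
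\begin{align*}
\sum_a(\wh\Omega_a-\Omega_a^\circ)\wh D_{ab}
={}&\int\rho_b(t)\{\Omega(ht)-\Omega^\circ(t)\}G(ht)R\,d\nu(t)\\
&+\Bigl\{(\wh\Theta-\Theta)(\rho_b)-\sum_a\Omega_a^\circ(\wh\Theta-\Theta)(\rho_a\rho_b)\Bigr\}R .
\end{align*}
The right side is $O(h^\gamma+e)$, so it equals $\wh\Omega_b-\Omega_b^\circ$ up to
$O\{\iota(h^\gamma+e)\}$. Multiply by $\rho_b(0)$ and sum over $b$. Proposition
\ref{p:oblique} gives $\Phi=Q_0\Phi P_0$, so \eqref{taylor} and Lemma \ref{l:pilot}
yield
\[
\sum_b\rho_b(0)\wh\Omega_b-\Omega(0)=Z+O\{\iota(h^\gamma+e)\},\qquad Z=Q_0ZP_0 .
\]
Both matrices on the left are within $O(\iota)$ of $P_0$, and
$\pi\{\Omega(0)\}=P_0$. The map $\pi$ is smooth near $P_0$, and its derivative
there sends $Z'$ to $Q_0Z'P_0+(Q_0Z'P_0)\trans$. The lemma follows.
\eop

\pf{Theorem \ref{t:clt}}
We first control the auxiliary fits. For a given cell and auxiliary fold, let
$t_i\in\cT$ be the rescaled positions of the observations in the cell, and consider
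the matrix with entries $(n_0\delta^q)^{-1}\sum_i\rho_a(t_i)\rho_b(t_i)$. Its mean
has eigenvalues in $[C_0^{-1},C_0]$. We have $n_0\delta^q\asymp\log^2n$, and there
are at most $n$ cells. By Bernstein's inequality, with probability tending to one
all these matrices have eigenvalues in $[(2C_0)^{-1},2C_0]$, and each cell contains
at most $C\log^3n$ points of the main fold. We work on this event and on $\cE$,
conditionally on the pilot fold and all the $W_i$.

Each fitted value is a weighted sum of $O(\log^2n)$ independent terms, with weights
of size $O(\log^{-2}n)$ that reproduce polynomials of degree $\ell$. Hence
$\wh\Gamma_v(w)$ and $\wh N(w)$ have biases $O(\delta^\alpha)$ and $O(\delta^\beta)$,
and variances $O(\log^{-2}n)$. We also have
\[
\Gamma^{-1}=\sum_{m\ge0}(I-\wt\Gamma^{-1}\Gamma)^m\wt\Gamma^{-1},\qquad
\|I-\wt\Gamma^{-1}\Gamma\|\le C\eps\quad\text{on }h\cT .
\]
Independence of the folds now gives, uniformly on $h\cT$,
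\begin{equation}\label{fits}
\E\wh S-\Gamma^{-1}=O(\delta^\alpha+n^{-1}),\qquad \E\wh F-F=O(\delta^\beta+n^{-1}),
\end{equation}
and both estimators have mean squared error $O(\log^{-2}n)$. Moreover, $\wh S$ and
$\wh F$ are independent, and fits in different cells are independent.

With all functions evaluated at $W_i$,
\[
L\{\wh F+\wh S(U_i-A_i\wh F)\}-G=\psi_i+Lr_{1i}+Lr_{2i},
\]
where
\begin{align*}
r_{1i}&=(\wh S-\Gamma^{-1})(U_i-A_iF)-\wh S(A_i-\Gamma)(\wh F-F),\\
r_{2i}&=-(\wh S-\Gamma^{-1})\Gamma(\wh F-F).
\end{align*}
Given also the auxiliary folds, the $r_{1i}$ are independent and centred. As
$\E\|r_{1i}\|^2=O(\log^{-2}n)$, their contribution to \eqref{est1} is
$o_P(n_1^{-1/2})$.

By \eqref{fits}, $\E r_{2i}=O(\delta^s+n^{-1})$. This is $o(n_h^{-1/2})$, because
$s/q>\gamma/(2\gamma+q)$ and $n_h=O(n^{2\gamma/(2\gamma+q)})$. Also
$\E\|r_{2i}\|^2=O(\log^{-4}n)$, and $r_{2i}$ is independent of all but $O(\log^3n)$
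of the others. So $n_1^{-1}\sum_ik(T_i)r_{2i}$ has variance $O\{1/(n_1\log n)\}$.

We now remove the conditioning. The main fold has size $n\{1-o(1)\}$, so
$n_1/n_h\to f(0)$ in probability. For each fixed $k$ we have shown that
\[
(\wh\Theta-\Theta)(k)=n_1^{-1}\sum_ik(T_i)\psi_i+o_P(n_h^{-1/2}).
\]
Thus $e=O_P(n_h^{-1/2})$. By (C8) and Lyapunov's theorem,
$n_h^{1/2}(\wh\Theta-\Theta)(K)$ converges in distribution to $\Psi$.

Continuity of $f$ at $0$ and Chebyshev's inequality give
$\int g_n\,d\nu-\int_\cT g_n\,dt=o_P(1)$ for any uniformly bounded nonrandom
functions $g_n$. Hence $\eta=o_P(1)$. Since $\int_\cT K\Phi^\circ=\Phi(0)=0$, the
first term of $Z$ is $B_h+o_P(h^\gamma)$, and $B_h=O(h^\gamma)$. Lemma
\ref{l:expand} and $h^\gamma=O(n_h^{-1/2})$ complete the proof.
\eop

\pf{Theorem \ref{t:upper}}
Condition on the pilot fold, assume that $\cE$ occurs, and fix $k=\rho_a\rho_b$. On
$\cT$ define
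\[
\Delta(t)=I-(\wt f\,\wt\Gamma)^{-1}(f\Gamma)(ht),\qquad
\Lambda(t)=(\wt f\,\wt\Gamma)^{-1}(fN)(ht).
\]
Then $\|\Delta\|\le C\eps$, and
\begin{equation}\label{neumann}
F(ht)=\{I-\Delta(t)\}^{-1}\Lambda(t)=\sum_{m=0}^M\Delta(t)^m\Lambda(t)+O(1/n).
\end{equation}

\emph{Step 1: the size of one term.} For all $j\ge0$ put
$\Delta_j=(\Pi_j-\Pi_{j-1})\Delta$ and $\Lambda_j=(\Pi_j-\Pi_{j-1})\Lambda$, where
$\Pi_{-1}=0$. These functions are bounded for $j=0$. By (C3), (C4) and (C7),
\[
\sup_t\|\Delta_j\|\le C(h2^{-j})^\alpha,\qquad
\sup_t\|\Lambda_j\|\le C(h2^{-j})^\beta\qquad(j\ge1).
\]
Thus $\int k\Delta^m\Lambda$ is the absolutely convergent sum, over
$\bj\in\{0,1,\ldots\}^{m+1}$, of
\[
\tau_\bj=\int_\cT k\,\Delta_{j_1}\cdots\Delta_{j_m}\Lambda_{j_0}.
\]

Set $j_{(1)}=0$ if $m=0$, and suppose that $j_{(0)}>j_{(1)}$. Each entry of the
factor of level $j_{(0)}$ is orthogonal to the polynomials of degree $\ell$ on every
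dyadic cube of level $j_{(0)}-1$. A product $g$ of $k$ and entries of the other
factors is a polynomial of bounded degree on every cube of level $j_{(1)}$. By
equivalence of norms on polynomials, its derivatives of order $\ell+1$ are at most
$C2^{(\ell+1)j_{(1)}}\sup|g|$. Subtracting the Taylor polynomial of $g$ on each cube
of level $j_{(0)}-1$ shows that
\begin{equation}\label{cancel}
\|\tau_\bj\|\le C2^{-(\ell+1)(j_{(0)}-j_{(1)})}\,
\sup_t\|\Lambda_{j_0}\|\prod_{v=1}^m\sup_t\|\Delta_{j_v}\| .
\end{equation}
This bound is trivial if $j_{(0)}=j_{(1)}$.

Suppose now that $j_{(1)}\ge1$. At most one factor of positive level has exponent
$\beta$. Since $\beta\le\alpha$, the bound on the product is largest when that
factor has the highest level. As $\ell\ge\alpha$, \eqref{cancel} gives
\begin{equation}\label{term}
\|\tau_\bj\|\le C(h2^{-j_{(0)}})^s\,2^{-(j_{(0)}-j_{(1)})}
\prod_{v\ge2:\,j_{(v)}\ge1}(h2^{-j_{(v)}})^\alpha .
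\end{equation}

\emph{Step 2: the bias.} The means of $\xi_{i,j}$ and $\zeta_{i,j}$ are $\Delta_j$
and $\Lambda_j$ for $j>j_*$, and $\sum_{j\le j_*}\Delta_j$ and
$\sum_{j\le j_*}\Lambda_j$ for $j=j_*$. The condition $2j_{(0)}+\sigma(\bj)\le2J$ is
unaffected when entries below $j_*$ are raised to $j_*$. So $\E\wh\Theta(k)$ is the
sum of $L\tau_\bj$ over all $m\le M$ and all $\bj\in\{0,1,\ldots\}^{m+1}$ that
satisfy this condition. We group the omitted $\bj$ by their number of positive
entries.

If there is one positive entry, then $j_{(0)}>J$. By \eqref{cancel} these terms sum
to $O(2^{-(\ell+1)J})=O(1/n_h)$.

If there are two, then again $j_{(0)}>J$. By \eqref{term} these terms sum to
$O\{(h2^{-J})^s\}$.

If there are three or more, put $x(\bj)=j_{(0)}+\frac12\sum_{v\ge2}j_{(v)}$, which
exceeds $J$. Since $\alpha\ge s/2$, \eqref{term} gives
$\|\tau_\bj\|\le Ch^{s+\alpha}2^{-sx(\bj)}$. At most $(x+1)^{m+1}$ vectors have
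$x(\bj)\le x$, so these terms sum to at most $Ch^\alpha(J+2)^{M+1}(h2^{-J})^s$. Here
$h^\alpha(J+2)^{M+1}$ is bounded, because $J=O(\log n)$ and $h\le n^{-c_0}$.

Together with \eqref{neumann}, these bounds prove
\begin{equation}\label{bias}
\|\E\wh\Theta(k)-\Theta(k)\|\le C\{(h2^{-J})^s+n_h^{-1}\}.
\end{equation}

\emph{Step 3: the variance.} Fix $\bj\in\mathcal J_m$, and let $g_\bj$ be the
integral in \eqref{est2}, a function of $m+1$ observations. For
$\mathcal A\subseteq\{0,\ldots,m\}$, let $g_{\bj,\mathcal A}$ be its conditional
expectation given the arguments in $\mathcal A$. Two tuples of indices contribute
to the variance only if they overlap. Counting overlaps and using the
Cauchy--Schwarz inequality gives Hoeffding's bound
\[
\mathrm{Var}(\mathbb Ug_\bj)\le C\sum_{\mathcal A\ne\emptyset}n^{-|\mathcal A|}\,\E\|g_{\bj,\mathcal A}\|^2 .
\]
Write $t\sim_jt'$ if $t$ and $t'$ lie in the same dyadic cube of level $j-1$. Then
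$|D_j(t,t')|\le C2^{qj}\one(t\sim_jt')$. By (C1) and (C2),
\[
\E\|\xi_{i,j}(t)\|\le C,\qquad
\E\{\|\xi_{i,j}(t)\|\,\|\xi_{i,j}(t')\|\}\le C\{1+h^{-q}2^{qj}\one(t\sim_jt')\},
\]
and the same holds for $\zeta_{i,j}$. Therefore
\[
\E\|g_{\bj,\mathcal A}\|^2\le C\iint\prod_{v\in\mathcal A}
\{1+h^{-q}2^{qj_v}\one(t\sim_{j_v}t')\}\,dt\,dt' .
\]
Expand the product. The set $\{t\sim_jt'\}$ has measure $2^{-q(j-1)}$, so in each
nonconstant term the integration cancels the largest factor $2^{qj_v}$. It follows
that
\begin{equation}\label{var}
\mathrm{Var}(\mathbb Ug_\bj)\le\frac C{n_h}\prod_{v=1}^m\Bigl(1+\frac{2^{qj_{(v)}}}{n_h}\Bigr).
\end{equation}

Put $\lambda=1-1/(2-c_0)$, so that $0<\lambda<1/2$. For $j\le J$ we have
$2^{qj}/n_h\le2^{q\lambda j}$, and $2^{qj_*}\asymp n_h$. For $m\ge1$ the square root
of \eqref{var} is thus at most $Cn_h^{-1}2^{q\{j_{(1)}+\lambda\sigma(\bj)\}/2}$. Fix
$j_{(2)},\ldots,j_{(m)}$ and sum over $j_{(1)}\le j_{(0)}\le J-\sigma(\bj)/2$. The
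result is at most
\[
Cn_h^{-1}2^{qJ/2}\,2^{-q(1/2-\lambda)\sigma(\bj)/2}.
\]
The sum of the last factor over $j_{(2)},\ldots,j_{(m)}\ge j_*$ is bounded by
$\{1+\sum_{j>j_*}2^{-q(1/2-\lambda)j/2}\}^{m-1}\le C$. Each ordered vector comes from
at most $(m+1)!$ vectors $\bj$. For $m=0$ the standard deviations sum to at most
$C(J-j_*+1)n_h^{-1/2}\le C2^{qJ/2}/n_h$. By Minkowski's inequality,
\begin{equation}\label{sd}
[\mathrm{Var}\{\wh\Theta(k)\}]^{1/2}\le C2^{qJ/2}/n_h .
\end{equation}

\emph{Step 4: conclusion.} Here $\eta=0$ and $\|\wh P_2-P_0\|\le1$. Lemma
\ref{l:expand} therefore gives $\|\wh P_2-P_0\|\le C(h^\gamma+e)$ on all of $\cE$.
Now \eqref{risk} follows from \eqref{bias}, \eqref{sd} and
$\pr(\cE^c)\le Cn_h^{-1/2}\le C2^{qJ/2}/n_h$.

For $r=r_n$ and $h=r^{1/\gamma}$, the definition \eqref{rate} gives $n_hr^2\ge1$ and
$n^2r^{2+q/\gamma+q/s}\ge1$. The first inequality implies $J\ge j_*$. As $r$ is a
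negative power of $n$, the remaining requirements on $h$ and $J$ hold for small
$c_0$. Finally, $2^{qJ/2}/n_h\le r$ and
\[
(h2^{-J})^q\le2^q/(n^2r^{2+q/\gamma})\le2^qr^{q/s}.
\]
So all three terms in \eqref{risk} are $O(r)$.
\eop

\pf{Theorem \ref{t:lower}}
\emph{Step 1: a normal submodel.} Let $\be_l$ denote coordinate vectors. Let $W$ be
uniform on $\cT$, and let $\vartheta=(\mu_1,\mu_2,v_1,v_2,\theta)$ be a function of
$w$. Given $W$, let the coordinates of $X$ be independent, with
$X_p\sim\mathcal N(\mu_1,v_1)$ and the others standard normal. With independent
standard normal errors $\epsilon_l$, put
\[
Y^*=(X_1+\theta X_p+\mu_2+v_2^{1/2}\epsilon_1,\ X_2+\epsilon_2,\ \ldots,\ X_d+\epsilon_d).
\]
Partition $\R^d$ into $H$ sets of positive measure, the first $d$ being the balls of
radius $1/2$ about $\be_1,\ldots,\be_d$. Let $Y$ take a fixed value in slice $l$ when
$Y^*$ is in set $l$.

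Normality gives (A1) and (A2). The matrices $\Gamma$ and $N$ are smooth functions of
$\vartheta$ near $\vartheta_0=(0,0,1,1,0)$. At $\vartheta_0$ we have
$\E(X\mid Y^*)=(Y^*/2,0)\trans$, so $\Cov(X,\one_l)$ is a positive multiple of
$\be_l$ for $l\le d$. Hence the $d$th singular value of $G$ is bounded below near
$\vartheta_0$. For normal $X$ the columns of $G$ lie in every dimension reduction
subspace. It follows that
\[
\cS(w)=\mathrm{Span}\{\be_1+\theta(w)\be_p,\be_2,\ldots,\be_d\}.
\]
For large $C_0$, the law thus belongs to $\cP(\alpha,\beta,\gamma)$ whenever
\begin{equation}\label{small}
\|\mu_1\|_\alpha+\|v_1-1\|_\alpha+\|\mu_2\|_\beta+\|v_2-1\|_\beta+\|\theta\|_\gamma
\end{equation}
is small enough. The projection $P_0$ is at distance at least $c|\theta(0)|$ from its
value at $\theta=0$.

We use Le Cam's bound in the following form. Suppose that $P_0$ is constant on the
support of each of two priors, and that the two values are at distance $x$. If the
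two mixture laws of the sample are within $1/2$ in total variation, then every
estimator has maximal risk at least $x/4$. Since $Y$ is a function of $Y^*$, we may
suppose that $Y^*$ is observed.

Fix a smooth $\chi:\R^q\to[0,1]$ supported in $\cT$ with $\chi(0)=1$, and write
$\chi_w=\chi(w/h)$. Let $c_1>0$ be a small constant.

\emph{Step 2: the case $s\ge s_*$.} Take $h=n^{-1/(2\gamma+q)}$. Compare
$\vartheta_0$ with the parameter that differs from it only in
$\theta(w)=c_1h^\gamma\chi_w$. Then \eqref{small} is $O(c_1)$. The Kullback--Leibler
divergence between the two samples is $n\E\{\theta(W)^2X_p^2\}/2\le c_1^2/2$.
Pinsker's inequality and Le Cam's bound give the result.

\emph{Step 3: two priors for $s<s_*$.} Put $r=r_n$ and
\[
h=r^{1/\gamma},\qquad\delta=r^{1/s},\qquad a=c_1\delta^\alpha,\qquad b=c_1\delta^\beta .
\]
Since $s<s_*<\gamma$, we have
\begin{equation}\label{scales}
\delta\le h,\qquad a\le b,\qquad ab=c_1^2r,\qquad n^2h^q\delta^qr^2=1,\qquad n\delta^q\to0 .
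\end{equation}
Choose an integer $M'\ge2$ with $nb^{2M'+2}\to0$. Let $\Xi_z$, $z\in\mathbb Z^q$, be
independent with a common symmetric, finitely supported law that has the first $M'$
moments of $\mathcal N(0,1)$. Gauss--Hermite quadrature provides such a law. Take a
smooth $\varphi$ supported in $[-1,1]^q$ with $\sum_z\varphi(x-z)^2=1$, and put
\[
\Xi(w)=\sum_z\Xi_z\,\varphi(w/\delta-z).
\]
For every $w$, the variable $\Xi(w)$ is bounded by a constant and has the first $M'$
moments of $\mathcal N(0,1)$. Define two random parameters:
\begin{align*}
\text{prior 0:}\quad&\mu_1=a\chi_w\Xi(w),\quad\mu_2=b\chi_w\Xi(w),\quad v_1=v_2=1,\quad\theta=0;\\
\text{prior 1:}\quad&\mu_1=0,\quad\mu_2=b\chi_w\Xi(w),\quad v_1=1+a^2\chi_w^2,\quad
\theta=\frac{ab\chi_w^2}{v_1},\quad v_2=1-\theta^2v_1 .
\end{align*}
The derivatives of order $j$ of $\chi_w\Xi(w)$ are $O(\delta^{-j})$, so
$\|\mu_1\|_\alpha+\|\mu_2\|_\beta=O(c_1)$. Those of $\chi_w$ are $O(h^{-j})$, and
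$a^2\le ab=c_1^2h^\gamma$, so
\begin{equation}\label{smooth1}
\|v_1-1\|_\gamma+\|v_2-1\|_\gamma+\|\theta\|_\gamma=O(c_1^2).
\end{equation}
As $\gamma>\alpha$, both priors are supported on $\cP(\alpha,\beta,\gamma)$. The value
$\theta(0)$ is $0$ under the first and $ab/(1+a^2)\ge c_1^2r/2$ under the second.

\emph{Step 4: the distance between the mixtures.} The design has the same law under
both priors, so we condition on it. Only the pairs $(X_p,Y_1^*-X_1)$ of observations
with $W\in h\cT$ matter. The remaining coordinates are independent of these pairs and
have the same law under both priors. Given $\Xi$, the law of a pair at $w$ is
\begin{equation}\label{pairs}
\mathcal N\left\{\begin{pmatrix}a\\b\end{pmatrix}\chi_w\Xi(w),\ I_2\right\}
\quad\text{or}\quad
\mathcal N\left\{\begin{pmatrix}0\\b\end{pmatrix}\chi_w\Xi(w),\
\begin{pmatrix}1+a^2\chi_w^2&ab\chi_w^2\\ab\chi_w^2&1\end{pmatrix}\right\}.
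\end{equation}
Join two design points in $h\cT$ if their distance in the maximum norm is at most
$2\delta$. Different connected components involve disjoint sets of the $\Xi_z$, so
they are independent under both mixtures.

Consider a component of $k$ points, with mixture densities $g_0$ and $g_1$ on
$\R^{2k}$. Let $\phi$ be the standard normal density there. Given $\Xi$, the first
law is a shift of $\phi$ by a vector $\mu$ with $\E\mu=0$ and
$\E|\mu|^2\le k(a^2+b^2)\le2k$. Jensen's inequality gives
\[
g_0(x)/\phi(x)=\E\exp(x\trans\mu-|\mu|^2/2)\ge\exp(-k).
\]
With $\Upsilon=(g_0-g_1)/\phi$, it follows that
\begin{equation}\label{hell}
\int(\sqrt{g_0}-\sqrt{g_1})^2\le\int(g_0-g_1)^2/g_0\le\exp(k)\,\|\Upsilon\|_{L^2(\phi)}^2 .
\end{equation}

Regard $(a,b)$ in \eqref{pairs} as free variables in a small fixed square about the
origin, with $h$, $\delta$ and the design held fixed. For one pair and given $\Xi$,
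each likelihood ratio with respect to the standard normal law is a smooth
$L^2$-valued function of $(a,b)$. Its derivatives of any fixed order are uniformly
bounded, since $\Xi(w)$ is bounded and the covariance is close to $I_2$. Taking
products over the component and averaging over $\Xi$, we see that the derivatives of
$\Upsilon(a,b)$ of any fixed order have norm at most $C^k$.

The two laws in \eqref{pairs} coincide at $a=0$, so $\Upsilon(0,b)=0$. By symmetry of
$\Xi$, the function $\Upsilon(a,0)$ is even in $a$, so $\partial_a\Upsilon(0,0)=0$.
Consequently, for $0\le a\le b$,
\begin{equation}\label{multi}
\|\Upsilon(a,b)\|_{L^2(\phi)}\le\int_0^aC^k(a'+b)\,da'\le2C^kab .
\end{equation}

For $k=1$ more is true. If $\Xi(w)$ were standard normal, the two mixtures would be
the same centred normal law for all $(a,b)$. At each point of $\R^2$, the derivatives
of order at most $M'$ of the densities \eqref{pairs} at $(a,b)=0$ are polynomials of
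degree at most $M'$ in $\Xi(w)$. By moment matching, all derivatives of $\Upsilon$ of
order at most $M'$ vanish at the origin. Hence
\begin{equation}\label{single}
\|\Upsilon(a,b)\|_{L^2(\phi)}\le Cb^{M'+1}\qquad(k=1).
\end{equation}

Every component has a spanning tree. So the expected number of components of size
$k\ge2$ is at most
\[
\binom nk k^{k-2}h^q(4\delta)^{q(k-1)}\le C^knh^q(n\delta^q)^{k-1}.
\]
The squared Hellinger distance is subadditive over independent components. Average
over the design and use \eqref{scales} and \eqref{hell}--\eqref{single}. The squared
Hellinger distance between the two mixture laws of the sample is then at most
\[
Cnb^{2M'+2}+(ab)^2nh^q\sum_{k\ge2}C^k(n\delta^q)^{k-1}
\le o(1)+C(ab)^2n^2h^q\delta^q=o(1)+Cc_1^4 .
\]
For small $c_1$ the total variation distance is below $1/2$, and Le Cam's bound
finishes the proof.
\eop

\pf{Proposition \ref{p:dim}}
On $\cE$ the singular values of $\wt G$ are within $C\eps=o(1/\log n)$ of those of
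$G(0)$. By (C5), $\wh d=d$ on $\cE$ for large $n$. The proofs of Theorems \ref{t:clt}
and \ref{t:upper} use nothing about the estimator outside $\cE$, except that its loss
is at most one.
\eop

\pf{Theorem \ref{t:adapt}}
(a) Choose $h_0\in\mathcal H$ with $h_0\asymp n^{-1/(2\gamma+q)}$. Let
$h\in\mathcal H$ with $h\le h_0$. By \eqref{risk} and $s\ge s_*$, the estimator from
one group has risk at most
\[
C\{h^\gamma+n_*^{-s/q}+(n_*h^q)^{-1/2}\}\le C\{\log n/(nh^q)\}^{1/2}\le u(h)/12 .
\]
It is therefore within $u(h)/3$ of $P_0$ with probability at least $3/4$. By
Hoeffding's inequality, more than half of the group estimates are this close with
probability at least $1-1/n$. In that case the ball selected in Section 4 has radius
at most $2u(h)/3$ and contains one of them. So $\|\check P_h-P_0\|\le u(h)$.

This holds simultaneously for all $h\le h_0$ in $\mathcal H$, outside an event of
probability $O(n^{-1}\log n)$. Then $\wh h\ge h_0$, and
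\[
\|\check P_{\wh h}-P_0\|\le\|\check P_{\wh h}-\check P_{h_0}\|+u(h_0)\le3u(h_0).
\]
Since the loss is at most one, (a) follows.

(b) Use the priors in Step 3 of the proof of Theorem \ref{t:lower}. Under prior 0 the
subspace is constant, so this prior is supported on $\cP(\alpha,\beta,\gamma')$. Under
prior 1 we have $\mu_1=0$ and \eqref{smooth1}, so this prior is supported on
$\cP(\gamma,\beta,\gamma)$. Step 4 gives the stated lower bound.

By Theorem \ref{t:upper}, the two separate minimax risks are
$O\{r_n(\alpha,\beta,\gamma')\}$ and, since $\gamma+\beta>s_*$,
$O(n^{-\gamma/(2\gamma+q)})$. The first is polynomially smaller than
$r_n(\alpha,\beta,\gamma)$ because both exponents in \eqref{rate} improve strictly
with $\gamma$. The second is polynomially smaller because $s<s_*$.
\eop

\end{document}
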